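\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,bbm,tikz,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\He}{He}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\x}{{\bm x}}
\newcommand{\Tx}{\tilde{\bm x}}
\newcommand{\z}{{\bm z}}
\newcommand{\g}{{\bm g}}
\newcommand{\e}{{\bm e}}
\newcommand{\h}{{\bm h}}
\newcommand{\bv}{{\bm v}}
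\newcommand{\bb}{{\bm b}}

\title{Semi-Supervised Classification with a Hidden Subspace:\\ The Full Trade-off Between Labeled and Unlabeled Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When do labeled and unlabeled samples together let an efficient algorithm do what it cannot do with either kind alone? Azar and Nadler found such a regime for two sparse spherical Gaussians, where unlabeled data save a constant factor in the number of labels. We answer the question, up to arbitrarily small powers of the dimension $p$, for every smoothed sub-Gaussian classification problem planted in a subspace of fixed dimension, at every sparsity level $k=p^\alpha$. To each pair of sample sizes we attach a subspace, determined by finitely many moments of the model. One polynomial time scheme attains the Bayes risk of that subspace, and we prove that low-degree polynomials cannot do better. As a consequence, in all these models, a number of labels polynomially below $\min\{k,\sqrt p\}$ does not change which features can be learned. Above this level the benefit is unbounded. For any integers $1\le b<b'$ there is a sparse Gaussian mixture on which low-degree supervised learning needs about $k^{b}$ labels to beat chance and low-degree unsupervised learning needs about $k^{b'}$ samples, yet about $k$ labels and $k^b$ unlabeled samples give an arbitrarily small error. For $k\le\sqrt p$ every trade-off curve is a staircase with integer corners, and every such staircase occurs.
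\end{abstract}

\section{Introduction}

Semi-supervised learning (SSL) is used because labels are expensive and unlabeled samples are cheap. Its two natural competitors are supervised learning (SL), which ignores the unlabeled samples, and unsupervised learning (UL), which uses labels only to name the structure it has found. A basic task for theory is to say when SSL beats both, and by how much.

The best understood test case is a mixture of two spherical Gaussians. Its Bayes risk was computed by \citet{lm}, and \citet{tifrea} showed that SSL does not improve on the better of the SL and UL minimax rates. \citet{an} discovered that computation changes the picture. When the mean difference is $k$-sparse, they found sample sizes at which an efficient SSL scheme succeeds, SL fails, and UL is hard for low-degree polynomials. Their gain is a constant factor, since both SSL and SL use order $k\log p$ labels. They asked what happens with more components and other distributions.

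We study the following general model. Fix a finite set $\Y$ of at least two labels and a distribution $\pi$ of a pair $(\z,y)\in\R^r\times\Y$. We assume only that
\begin{equation}\label{eq:smooth}
\z=\z'+\sigma\g,\qquad \sigma\in(0,1],
\end{equation}
where $\z'$ is sub-Gaussian and $\g\sim\N(0,I_r)$ is independent of $(\z',y)$. A labeled sample is $(\x,y)$, with
\begin{equation}\label{eq:model}
(\z,y)\sim\pi,\qquad \x=U\z+(I_p-UU^\top)\bm\xi ,
\end{equation}
and $\bm\xi\sim\N(0,I_p)$ independent of $(\z,y)$. The unknown matrix $U$ lies in the set $\mathcal U_{p,k}$ of $p\times r$ matrices with orthonormal columns and at most $k=\lfloor p^\alpha\rfloor$ nonzero rows. Here $\alpha\in(0,1]$, and $\alpha=1$ means no sparsity. We observe $L$ labeled and $n$ unlabeled samples, and let $p\to\infty$ with $\pi$ and $\alpha$ fixed.

The model of \citet{an} is the case $r=1$, $z=\sqrt\lambda\,y+g$. More generally, each class may be any finite mixture of nondegenerate Gaussians that differ from $\N(0,I_p)$ only inside the range of $U$. Which pairs $(L,n)$ allow a given accuracy in polynomial time? Can unlabeled data save more than a constant factor? What shapes can the trade-off take?

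Each kind of data has been studied on its own. Without labels, \eqref{eq:model} is non-Gaussian component analysis \citep{blanchard}, whose computational limits are set by the first moment that differs from a Gaussian one \citep{dks,dh,ddw}. With labels only, $\alpha=1$ and $\z\sim\N(0,I_r)$, it is a Gaussian multi-index model. There, directions are learned one after another \citep{abbe,troiani,dikz}, and \citet{dlb} showed that a ``generative leap'' exponent gives the sample complexity; see also \citet{lvm}. Their theorem is the closest predecessor of ours, and is more precise in its setting. In that theory a direction is either known or unknown. With two data sets of different sizes this description is not enough, because one set may supply a vanishing correlation that only the other can amplify. Such amplification is familiar from tensor PCA with side information \citep{rm}. Thresholds for pairs of correlated spiked matrices were studied by \citet{li}.

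\paragraph{Our Contributions.}
(i) For $L\approx p^\ell$ and $n\approx p^\nu$ we define a subspace $V(\ell,\nu)\subseteq\R^r$ by a system of linear inequalities indexed by the nonzero Hermite moments of $\pi$. Theorem~\ref{thm:lower} shows that no polynomial of degree up to a small power of $p$ predicts the label better than the Bayes rule that sees only this subspace.

(ii) We give a polynomial time scheme that attains this risk (Theorem~\ref{thm:upper}). It is the same scheme for all models, and depends on $\pi$ only through a few integer parameters. Without sparsity it also works after an unknown affine map (Theorem~\ref{thm:affine}). This covers mixtures of any fixed number of Gaussians with a common unknown covariance.

(iii) We deduce how large the benefit of SSL can be. Polynomially fewer than $\min\{k,\sqrt p\}$ labels never help to find features (Corollary~\ref{cor:few}). With one hidden direction and $k\le\sqrt p$, no distribution gives SSL a polynomial advantage (Corollary~\ref{cor:one}). With two directions the advantage over both SL and UL can be any power of $k$, and with more directions any staircase is the trade-off curve of a Gaussian mixture (Theorem~\ref{thm:stairs}). Figure~\ref{fig} shows two of the resulting diagrams.

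\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.8cm,y=0.5cm,font=\small]
\fill[orange!40] (0,0)--(6,0)--(6,6)--cycle;
\fill[blue!35] (5,1)--(6,1)--(6,4)--(4,4)--(4,2)--(5,2)--cycle;
\fill[green!40] (4,4)--(6,4)--(6,6)--cycle;
\draw[->] (0,0)--(6.3,0) node[right]{$\nu/\alpha$};
\draw[->] (0,0)--(0,6.3) node[above]{$\ell/\alpha$};
\foreach \i in {4,5,6} \node[below] at (\i,0) {\i};
\foreach \i in {1,2,4} \node[left] at (0,\i) {\i};
\end{tikzpicture}\quad
\begin{tikzpicture}[x=1.35cm,y=2cm,font=\small]
\fill[green!40] (0,0)--(3.5,0)--(3.5,1.5)--(1.5,1.5)--cycle;
\fill[orange!40] (0,0)--(3,0)--(3,0.5)--(1,1)--cycle;
\fill[blue!35] (1,1)--(3,0.5)--(3,1)--cycle;
\draw[->] (0,0)--(3.7,0) node[right]{$\nu$};
\draw[->] (0,0)--(0,1.58) node[above]{$\ell$};
\foreach \i in {1,3} \node[below] at (\i,0) {\i};
\foreach \i in {0.5,1} \node[left] at (0,\i) {\i};
\end{tikzpicture}
\caption{Regions for $L=p^\ell\le n=p^\nu$. Green: SL or UL suffices. Blue: only their combination does. Orange: low-degree polynomials cannot beat chance. Left: a mixture from Theorem~\ref{thm:stairs}. Right: Corollary~\ref{cor:one} with $\alpha=1$ and $j_{\rm U}=6$.}
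\label{fig}
\end{figure}

\paragraph{Notation}
$P_V$ is the orthogonal projection on $V$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The one-hot encoding of $y$ is $\bm 1_y$. For a multi-index $\beta$, $\He_\beta$ is the corresponding product of monic Hermite polynomials. For a symmetric tensor $H$ of order $j$, $H(\cdot,\bv_2,\dots,\bv_j)$ is the vector left after contracting $j-1$ arguments. Constants $C$ do not depend on $p$ or $U$.

\section{Theoretical Results}\label{sec:theory}

This section defines the learnable subspace and states the lower bound. The labeled set is $\D_L=\{(\x_i,y_i)\}_{i=1}^L$, the unlabeled set is $\D_n=\{\x_i\}_{i=L+1}^{L+n}$, and $(\x_0,y_0)$ is an independent test sample. Since labels can be discarded, we take $0\le\ell\le\nu$. Thus SL corresponds to $\nu=\ell$ and UL to $\ell=0$. For a subspace $V\subseteq\R^r$, the best classification error and squared loss available from $P_V\z$ are
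\[
\mathcal R(V)=1-\E\max_{c\in\Y}\Prob(y=c\mid P_V\z),\qquad
\mathcal M(V)=\E\big\|\bm 1_y-\E[\bm 1_y\mid P_V\z]\big\|^2 .
\]
Proofs are given in the appendices.

\subsection{The Learnable Subspace}

A \emph{source} $s$ is either a single class $\{c\}$, with exponent $\gamma_s=\ell$, or the whole set $\Y$, with exponent $\gamma_s=\nu$. Its Hermite tensors are
\[
H^s_j=\E\big[\ind\{y\in s\}\,(\z+\mathrm i\g')^{\otimes j}\big],\qquad j\ge1,
\]
where $\g'\sim\N(0,I_r)$ is independent of $(\z,y)$. In any orthonormal basis the entries of $H_j^s$ are the real numbers $\E[\ind\{y\in s\}\He_\beta(\z)]$ with $|\beta|=j$. Put
\[
\omega=\min\{\alpha,\tfrac12\},\qquad \tau=2\omega-\alpha=\min\{\alpha,1-\alpha\}.
\]

\begin{definition}
A \emph{profile} is an orthonormal basis $\e_1,\dots,\e_r$ of $\R^r$ with weights $w_a\in\{0\}\cup[\tau,\omega]$. Its \emph{core} is $\spn\{\e_a:w_a=0\}$. It is a \emph{barrier} at $(\ell,\nu)$ if, for every source $s$, every $j\ge1$ and all indices $a_1,\dots,a_j$ with $w_{a_1}>0$,
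\begin{equation}\label{eq:barrier}
H_j^s(\e_{a_1},\dots,\e_{a_j})\ne0\quad\Longrightarrow\quad
\gamma_s\le(2\omega-w_{a_1})+w_{a_2}+\dots+w_{a_j}.
\end{equation}
\end{definition}

For intuition, take $\alpha=1$ and suppose a learner holds unit vectors whose squared correlations with the directions $U\e_a$ are $p^{-w_a}$. It inserts $j-1$ of them into an empirical tensor built from $p^{\gamma_s}$ samples. The resulting vector has squared signal $p^{-w_{a_2}-\dots-w_{a_j}}$ and squared noise $p^{1-\gamma_s}$. Inequality \eqref{eq:barrier} says that this brings no improvement in direction $a_1$. Weights are capped at $\omega$ because spectral and thresholding methods perform as if squared correlation $p^{-\omega}$ came for free. Weights in $(0,\tau)$ are excluded because thresholding makes such a vector consistent.

\begin{proposition}\label{prop:V}
(a) Among the cores of the barriers at $(\ell,\nu)$ there is one contained in all the others. We denote it by $V(\ell,\nu)$. It is nondecreasing in $\ell$ and $\nu$.

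(b) There is $J_\pi<\infty$, depending only on $\pi$, such that a profile satisfying \eqref{eq:barrier} for $j\le J_\pi$ is a barrier.

(c) Outside finitely many lines in the $(\ell,\nu)$ plane, $V(\ell,\nu)$ is locally constant.
\end{proposition}

\subsection{Computational Lower Bounds}

A \emph{degree-$D$ predictor} is a map $f(\x_0,\D_L,\D_n)\in\R^{\Y}$ whose coordinates are polynomials of degree at most $D$ in $\x_0,\dots,\x_{L+n}$. Their coefficients may depend arbitrarily on $\pi$ and on the labels $y_1,\dots,y_L$.

\begin{theorem}\label{thm:lower}
Fix $0\le\ell\le\nu$ and $\epsilon>0$, and let $\epsilon'=\epsilon/(\nu+\epsilon)$. Suppose $L\le p^{\ell-\epsilon}$, $n\le p^{\nu-\epsilon}$ and $D\le p^{\omega\epsilon'/10}$. There is a prior on $\mathcal U_{p,k}$ under which
\[
\inf_f\ \E\|\bm 1_{y_0}-f(\x_0,\D_L,\D_n)\|^2\ \ge\ \mathcal M(V(\ell,\nu))-o(1),
\]
where the infimum is over degree-$D$ predictors.
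\end{theorem}

\noindent{\bf Prediction rather than detection.}
The low-degree bounds of \citet{an} and \citet{dlb} concern testing against a null model. Such a test can be easy while classification is hard. For example, when $\alpha=1$, a difference of class means is detectable from $p^{1/2+\epsilon}$ labels. We therefore bound the prediction loss directly, starting from the cumulant inequality of \citet{sw}. Conditioning on latent variables within that method was developed by \citet{egv}. The step specific to our problem is to use the weights of a barrier as prices on the edges of the graphs in the expansion.

\noindent{\bf Scope.}
The theorem is unconditional, but it concerns polynomials. Reading it as a limit on all efficient algorithms is the usual low-degree heuristic, which has known exceptions \citep{bhjk,jv}. The smoothing in \eqref{eq:smooth} excludes the noiseless instances that lattice methods solve \citep{zswb}.

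\section{Semi-Supervised Learning Scheme}\label{sec:algo}

We now describe a scheme, denoted \texttt{SSK} for Semi-Supervised Krylov, that matches Theorem~\ref{thm:lower}.

\paragraph{Preliminaries.}
For each sample draw $\g'\sim\N(0,I_p)$ and set $\Tx=\x+\mathrm i\g'$. The part of $\Tx$ orthogonal to $U$ is a circular complex Gaussian vector, whose tensor powers have mean zero. Hence
\begin{equation}\label{eq:unbiased}
\E[\ind\{y\in s\}\Tx^{\otimes j}]=U^{\otimes j}H_j^s .
\end{equation}
For $s=\Y$ the left side can be estimated without labels.

\subsection{The \texttt{SSK} Scheme}

The scheme grows a subspace $W\subseteq\R^p$. It keeps every candidate vector, since a vector that is almost pure noise may be what the other data set needs. Let the columns of $B$ be an orthonormal basis of $W$. For a source $s$ and $1\le t\le j$, one sample gives the matrix
\begin{equation}\label{eq:Z}
Z=\ind\{y\in s\}\,\mathrm{Re}\Big[\Tx\,\big(\Tx^{\otimes(t-1)}\otimes(B^\top\Tx)^{\otimes(j-t)}\big)^{\!\top}\Big],
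\end{equation}
with $p$ rows and $p^{t-1}(\dim W)^{j-t}$ columns. When $W=\{0\}$ only $t=j$ is used.

\begin{algorithm}[t]
\caption{\texttt{SSK}}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $\D_L,\D_n$ and parameters $r,J,T,\epsilon$. Split each data set into $2T+1$ equal batches.
\State \textbf{Step I: Features.} Set $W=\{0\}$.
\For{$T$ rounds, each with two fresh batches of each data set}
\For{every source $s$ and $1\le t\le j\le J$}
\State Average \eqref{eq:Z} over each of the two batches, of size $N$, to get $\hat A$ and $\hat A'$.
\State (Use the unlabeled batches if $s=\Y$ and the labeled ones otherwise.)
\State Get $\tilde A$ from $\hat A$ by zeroing the entries of magnitude at most $p^{\epsilon/8}N^{-1/2}$.
\State Collect the top $r$ left singular vectors of $\tilde A$ (all of them if there are fewer).
\State If $t=1$, collect the columns of $\hat A$.
\State If $t\ge2$, collect the top $r$ left singular vectors of $\hat A\hat A'^\top$.
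\EndFor
\State Replace $W$ by the span of $W$ and the collected vectors.
\EndFor
\State \textbf{Step II: Classifier.} Partition $[-\log p,\log p]^{\dim W}$ into cubes of side about $1/\log p$, with one more cell for the complement. Let $\hat f(\x)$ be the label frequencies of the last labeled batch in the cell of $B^\top\x$ (uniform if the cell is empty).
\State \textbf{Output:} $W$, $\hat f$ and $\hat C(\x)=\arg\max_c\hat f_c(\x)$.
\end{algorithmic}
\end{algorithm}

The details are in Algorithm~\ref{alg}. For fixed parameters, $\dim W$ is bounded independently of $p$ and the running time is $(L+n)p^{O(J)}$. Growing a subspace by tensor contractions is the idea of tensor Krylov methods \citep{se}. Unfolding is due to \citet{rm}, and the product $\hat A\hat A'^\top$ is a split-sample form of the U-statistic of \citet{dlb}.

\subsection{Recovery and Classification Guarantees for \texttt{SSK}}

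\begin{theorem}\label{thm:upper}
Fix $0\le\ell\le\nu$ and $\epsilon>0$. Let $V=V(\ell,\nu)$, $L=\lceil p^{\ell+\epsilon}\rceil$ and $n=\lceil p^{\nu+\epsilon}\rceil$. Run \texttt{SSK} with fixed $J\ge J_\pi$ and $T\ge r\max\{2(J+1)/\epsilon,\,1/\omega\}$. Then, uniformly over $U\in\mathcal U_{p,k}$, we have $\|(I-P_W)UP_V\|\to0$ in probability, and
\[
\Prob(\hat C(\x_0)\ne y_0)\le\mathcal R(V)+o(1),\qquad
\E\|\bm 1_{y_0}-\hat f(\x_0)\|^2\le\mathcal M(V)+o(1).
\]
\end{theorem}

The proof does not follow the individual correlations, which may live on many scales. It tracks one determinant, and shows that a round in which the determinant stalls produces a barrier.

\begin{theorem}\label{thm:affine}
Let $\alpha=1$, $\E\z=0$ and $\mathrm{Cov}(\z)=I_r$. Suppose every feature vector is observed as $\bm m+\Psi\x$, with $\bm m\in\R^p$ and the invertible matrix $\Psi$ unknown. With the sample sizes of Theorem~\ref{thm:upper}, a polynomial time scheme attains the same two risk bounds, uniformly in $U$, $\bm m$ and $\Psi$.
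\end{theorem}

The bounds match. Let $L=\lfloor p^\ell\rfloor$ and $n=\lfloor p^\nu\rfloor$, with $\ell>0$ and $(\ell,\nu)$ outside the lines of Proposition~\ref{prop:V}(c). For small $\epsilon$, the subspaces at $(\ell-\epsilon,\nu-\epsilon)$ and $(\ell+\epsilon,\nu+\epsilon)$ both equal $V(\ell,\nu)$. Applying Theorem~\ref{thm:upper} at the first point and Theorem~\ref{thm:lower} at the second gives our main conclusion: \emph{the loss $\mathcal M(V(\ell,\nu))$ is asymptotically attained in polynomial time, and no low-degree predictor improves on it.}

\section{The Possible Benefits of SSL}\label{sec:cons}

We now compare $V(\ell,\nu)$ with the SL subspace $V(\ell,\ell)$ and the UL subspace $V(0,\nu)$. The first consequence holds for every model.

\begin{corollary}\label{cor:few}
If $\ell\le\omega$, then $V(\ell,\nu)=V(0,\nu)$.
\end{corollary}

So, polynomially below $p^\omega\approx\min\{k,\sqrt p\}$, labels serve only to fit a rule on features found without them. The next two results show that the exponent $\omega$ cannot be increased, for $\alpha>1/2$ and for $\alpha\le1/2$ respectively.

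\begin{corollary}\label{cor:one}
Let $r=1$. Let $j_{\rm L}$ be the least $j$ with $H_j^{\{c\}}\neq0$ for some $c$, and $j_{\rm U}$ the least $j$ with $H_j^{\Y}\ne0$. A point with $V(\ell,\nu)=\R$ and $V(\ell,\ell)=V(0,\nu)=\{0\}$ exists if and only if $\alpha>1/2$, $j_{\rm L}=1$ and $3\le j_{\rm U}<\infty$. In that case, for $1/2<\ell<\alpha$,
\[
V(\ell,\nu)=\R\iff \nu>1+(j_{\rm U}-2)(1-\ell).
\]
\end{corollary}

Two symmetric spherical Gaussians have $j_{\rm L}=1$ and $j_{\rm U}=2$. This explains why the advantage found by \citet{an} is not a power of $p$. With several directions the situation is very different, already in their regime $k\le\sqrt p$.

\begin{theorem}\label{thm:stairs}
Let $\alpha\le1/2$.

(a) For every $\pi$, $V(\ell,\nu)$ depends only on $\lceil\ell/\alpha\rceil$ and $\lceil\nu/\alpha\rceil$.

(b) Fix $\delta>0$ and integers $1\le a_1<\dots<a_q\le b_q<\dots<b_1<b_0$. There is a balanced binary model with $r=2q$, whose classes are finite Gaussian mixtures with a common covariance, such that the following holds for all $\ell\le\nu\le b_0\alpha$. If $\ell>a_i\alpha$ and $\nu>b_i\alpha$ for some $i\ge1$, then $\mathcal R(V(\ell,\nu))\le\delta$. Otherwise $P_{V(\ell,\nu)}\z$ is independent of $y$.
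\end{theorem}

For example, take $q=1$, $a_1=1$, $b_1=b$ and $b_0=b'$. A low-degree predictor cannot beat chance with $k^{b-\epsilon}$ labeled samples. Nor can it with $k^{b'-\epsilon}$ unlabeled samples and $k^{1-\epsilon}$ labels. Yet \texttt{SSK} reaches error at most $\delta+o(1)$ with $k^{1+\epsilon}$ labels and $k^{b+\epsilon}$ unlabeled samples.

This benefit is purely computational. Given unlimited time, $k^{1+\epsilon}$ labels alone suffice: minimize the empirical loss of a nearly optimal Lipschitz rule over a fine net of $\mathcal U_{p,k}$, whose log-cardinality is $O(k\log p)$.

\section{Summary and Discussion}

For classification problems with a hidden subspace of fixed dimension, one system of linear inequalities gives both an efficient SSL guarantee and a matching low-degree bound. It shows that combining the two kinds of data can save any power of the sparsity, and identifies the number of labels below which no such saving is possible.

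Our results have three limitations. They determine exponents only, so they do not address the conjecture of \citet{an} on the constant in front of $k\log p$. The constants in \texttt{SSK} grow very quickly with $J$ and $T$, so it is not yet a practical method. Finally, the lower bound is for polynomials under squared loss. Deriving it for all efficient algorithms from a standard hardness assumption, and letting $r$ grow with $p$, remain open.

\begin{thebibliography}{99}\small
\bibitem[Abbe et al.(2023)]{abbe} E. Abbe, E. Boix-Adser\`a and T. Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. \emph{COLT}, 2023.
\bibitem[Azar and Nadler(2024)]{an} E. Azar and B. Nadler. Semi-supervised sparse Gaussian classification: provable benefits of unlabeled data. arXiv:2409.03335.
\bibitem[Bayer and Teichmann(2006)]{bt} C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. \emph{Proc. Amer. Math. Soc.}, 2006.
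\bibitem[Blanchard et al.(2006)]{blanchard} G. Blanchard, M. Kawanabe, M. Sugiyama, V. Spokoiny and K.-R. M\"uller. In search of non-Gaussian components of a high-dimensional distribution. \emph{JMLR}, 2006.
\bibitem[Buhai et al.(2025)]{bhjk} R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari. The quasi-polynomial low-degree conjecture is false. \emph{FOCS}, 2025.
\bibitem[Damian et al.(2025)]{dlb} A. Damian, J. D. Lee and J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem[Davis et al.(2021)]{ddw} D. Davis, M. D\'iaz and K. Wang. Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
\bibitem[Diakonikolas et al.(2017)]{dks} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
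\bibitem[Diakonikolas et al.(2025)]{dikz} I. Diakonikolas, G. Iakovidis, D. Kane and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
\bibitem[Dudeja and Hsu(2024)]{dh} R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. \emph{Ann. Statist.}, 2024.
\bibitem[Even et al.(2025)]{egv} B. Even, C. Giraud and N. Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint, 2025.
\bibitem[Jia and Vijayaraghavan(2026)]{jv} H. Jia and A. Vijayaraghavan. Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.
\bibitem[Latourelle-Vigeant and Misiakiewicz(2026)]{lvm} H. Latourelle-Vigeant and T. Misiakiewicz. Statistical-computational trade-offs in learning multi-index models via harmonic analysis. arXiv:2602.09959.
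\bibitem[Lelarge and Miolane(2019)]{lm} M. Lelarge and L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.
\bibitem[Li(2025)]{li} Z. Li. The algorithmic phase transition in correlated spiked models. arXiv:2511.06040.
\bibitem[Richard and Montanari(2014)]{rm} E. Richard and A. Montanari. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.
\bibitem[Savas and Eld\'en(2013)]{se} B. Savas and L. Eld\'en. Krylov-type methods for tensor computations I. \emph{Linear Algebra Appl.}, 2013.
\bibitem[Schramm and Wein(2022)]{sw} T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 2022.
\bibitem[Tifrea et al.(2023)]{tifrea} A. Tifrea, G. Y\"uce, A. Sanyal and F. Yang. Can semi-supervised learning use all the data effectively? A lower bound perspective. \emph{NeurIPS}, 2023.
\bibitem[Troiani et al.(2025)]{troiani} E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborov\'a, B. Loureiro and F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. \emph{AISTATS}, 2025.
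\bibitem[Tropp(2015)]{tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem[Vershynin(2018)]{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[Zadik et al.(2022)]{zswb} I. Zadik, M. J. Song, A. Wein and J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. \emph{COLT}, 2022.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

We write $X\prec a$ if $\Prob(X>p^\delta a)\to0$ for every fixed $\delta>0$, uniformly in $U$.

\begin{lemma}\label{lem:bern}
Let $X_1,\dots,X_N$ be i.i.d.\ copies of a centered random matrix $X$, with $N$ and the dimensions at most polynomial in $p$. Suppose $\|\E XX^\top\|,\|\E X^\top X\|\le Cv$ and $\E\|X\|^q\le C_qb^q$ for all $q$. Then $\|N^{-1}\sum_iX_i\|\prec\sqrt{v/N}+b/N$.
\end{lemma}
\begin{proof}
Replace $X_i$ by zero when $\|X_i\|>p^{\delta/2}b$. By Markov's inequality with $q$ large, no term changes with probability $1-o(1)$, and the mean moves by at most $b/N$. Now apply the matrix Bernstein inequality \citep[Theorem 6.1.1]{tropp}.
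\end{proof}

The next lemma is Theorem 2.2 of \citet{sw}, written with generating functions. We include the short proof.

\begin{lemma}\label{lem:sw}
Let $X=X'+\sigma\Xi$, where $\Xi$ is a standard Gaussian vector independent of $(X',\chi)$, the scalar $\chi$ is bounded, and $X'$ has all moments. Define $c_G$, for multi-indices $G$, by the identity of formal power series
\[
\sum_Gc_G\,\bm t^G=\E[\chi e^{\langle\bm t,X\rangle}]\big/\E[e^{\langle\bm t,X\rangle}].
\]
Then every polynomial $f$ of degree at most $D$ satisfies
\[
\E(\chi-f(X))^2\ge\E\chi^2-\sum_{|G|\le D}G!\,\sigma^{-2|G|}c_G^2 .
\]
\end{lemma}
\begin{proof}
Clearing the denominator and comparing coefficients gives $\E[\chi f(X)]=\sum_Gc_G\E[\partial^Gf(X)]$ for monomials $f$, and hence for polynomials. By Jensen's inequality and the Hermite expansion in $\Xi$,
\[
\E f(X)^2\ge\E\big(\E[f(X)\mid\Xi]\big)^2=\sum_G\frac{\sigma^{2|G|}}{G!}\big(\E\partial^Gf(X)\big)^2.
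\]
Let $S$ be the sum in the statement. Cauchy--Schwarz gives $2\E[\chi f]\le2\sqrt{S\E f^2}\le S+\E f^2$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $\Tx=U\bm\zeta+\bm\eta$, where $\bm\zeta\in\mathbb C^r$ has a fixed law with all moments. Suppose $\bm\eta$ is independent of $\bm\zeta$ and, in an orthonormal basis of the complement of the range of $U$, has i.i.d.\ centered complex Gaussian coordinates of fixed variance with $\E\eta_1^2=0$. Then $\E|\langle\Theta,\Tx^{\otimes j}\rangle|^q\le C_{j,q}\|\Theta\|_F^q$ for every tensor $\Theta$ of order $j$ and every $q\ge2$.
\end{lemma}
\begin{proof}
The inner product is a sum of boundedly many terms. Each is a monomial in $\bm\zeta$ times $\langle\Theta',\bm\eta^{\otimes i}\rangle$, with $i\le j$ and $\|\Theta'\|_F\le\|\Theta\|_F$. In Wick's formula only pairings of $\bm\eta$ with its conjugate contribute, so $\E|\langle\Theta',\bm\eta^{\otimes i}\rangle|^2\le i!\,(\E|\eta_1|^2)^i\|\Theta'\|_F^2$. Gaussian hypercontractivity gives the higher moments.
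\end{proof}

\section{Lower Bounds - Proofs of Results in Section \ref{sec:theory}}

\subsection{Proof of Proposition \ref{prop:V}}

(a) To a profile attach the subspaces $F_u=\spn\{\e_a:w_a\le\max(u,0)\}$, $u\in\R$. This family is nondecreasing and right-continuous, it jumps only at positive points of $[\tau,\omega]$, and $F_\omega=\R^r$. Conversely, by Gram--Schmidt, every such family comes from a profile with core $F_0$. By multilinearity, condition \eqref{eq:barrier} for a given $s$ and $j$ is equivalent to
\begin{equation}\label{eq:closed}
H_j^s(\cdot,F_{u_2},\dots,F_{u_j})\subseteq F_{2\omega-\gamma_s+u_2+\dots+u_j}\qquad\text{for all }u_2,\dots,u_j\ge0.
\end{equation}
All these properties pass from two families to their intersection $F_u\cap F'_u$. So the cores of barriers are closed under intersection. Zero weights always give a barrier, and a core of least dimension is contained in every other. Monotonicity holds because a barrier remains one when $\ell$ or $\nu$ decreases.

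(b) Fix $s$ and consider the polynomial maps $\varphi_j(\bv)=H_j^s(\cdot,\bv,\dots,\bv)$. By Hilbert's basis theorem the submodule of $\R[\bv]^r$ that they generate is finitely generated. So for some $J_\pi$, common to all sources, each $\varphi_j$ is a combination of $\varphi_1,\dots,\varphi_{J_\pi}$ with scalar polynomial coefficients.

Use the coordinates of a profile. If $H_j^s(\e_{a_1},\dots,\e_{a_j})\neq0$, the monomial $v_{a_2}\cdots v_{a_j}$ occurs in $\langle\e_{a_1},\varphi_j\rangle$. It is therefore divisible by a monomial of some $\langle\e_{a_1},\varphi_i\rangle$ with $i\le J_\pi$. Weights are nonnegative, so \eqref{eq:barrier} for the divisor implies \eqref{eq:barrier} for the original tuple.

(c) As the basis varies, the tensors of order at most $J_\pi$ have finitely many patterns of zero entries. Given a pattern and the set of zero weights, the barrier conditions are finitely many linear inequalities in $(\ell,\nu,w)$. Eliminating $w$ shows that each set $\{\dim V(\ell,\nu)\le d\}$ is a finite union of polygonal regions. So $\dim V$ is locally constant outside finitely many lines, and by monotonicity so is $V$. \hfill$\Box$

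\subsection{Proof of Theorem \ref{thm:lower}}

Fix a barrier with core $V=V(\ell,\nu)$. We use its basis as coordinates on $\R^r$, which does not change $\mathcal U_{p,k}$. Write $\z=(\z^V,\z^\perp)$ and $\mathcal A=\{a:w_a>0\}$. If $\mathcal A$ is empty, $\mathcal M(V)$ is the Bayes loss and there is nothing to prove. For a training sample $i$, let $\gamma_i=\ell$ if it is labeled and $\gamma_i=\nu$ otherwise.

\paragraph{The prior.}
The columns of $U$ with $w_a=0$ are fixed, distinct standard basis vectors. Let $\kappa=\lfloor k/(2r)\rfloor$ and $\mu=\lfloor p/k\rfloor$. For each $a\in\mathcal A$, reserve $\kappa$ \emph{groups of type $a$}, each made of $\mu$ of the remaining coordinates, with all groups disjoint. Independently in each group of type $a$, choose one coordinate uniformly and set the entry of column $a$ there to $\pm\kappa^{-1/2}$, with a uniform sign. All other entries are zero. For large $p$ this gives $U\in\mathcal U_{p,k}$.

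Let $\F$ be generated by the observed labels and by $\z_i^V$, $0\le i\le L+n$. It is independent of $U$. Each $\z_i^V$ is a set of coordinates of $\x_i$. Delete these coordinates, and the corresponding rows and columns of $U$. What remains is an array $X$ with rows
\[
X_i=U_1\z_i^\perp+(I-U_1U_1^\top)\bm\xi_i .
\]
Given $\F$, a degree-$D$ predictor is a polynomial of degree at most $D$ in $X$.

Fix $c\in\Y$ and put $\chi=\ind\{y_0=c\}-\Prob(y_0=c\mid\z_0^V)$. Use \eqref{eq:smooth}, and split $\bm\xi_i=\sqrt{1-\sigma^2}\,\bm\xi_i'+\sigma\bm\xi_i''$ with independent standard Gaussians. Then $X=X'+\sigma\Xi$, where the rows $\Xi_i=U_1\g_i^\perp+(I-U_1U_1^\top)\bm\xi''_i$ are standard Gaussian and independent of $(X',\chi,\F)$. So Lemma~\ref{lem:sw} applies conditionally on $\F$.

Define
\[
M_i(\bv)=\E\big[e^{\langle\bv,\z_i^\perp\rangle-\sum_av_a^2/2}\mid\F\big]=\sum_\beta\E[\He_\beta(\z_i^\perp)\mid\F]\,\frac{\bv^\beta}{\beta!},
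\]
and define $\tilde M_0$ like $M_0$, with an extra factor $\chi$ inside the expectation. Then $M_i(0)=1$ and $\tilde M_0(0)=0$. The samples are independent given $(U,\F)$. After cancelling the factors $e^{\|\bm t_i\|^2/2}$, the series of Lemma~\ref{lem:sw} is
\begin{equation}\label{eq:ratio}
\sum_Gc_G\bm t^G=\frac{\E_U\big[\tilde M_0(U_1^\top\bm t_0)\prod_{i\ge1}M_i(U_1^\top\bm t_i)\big]}{\E_U\big[\prod_{i\ge0}M_i(U_1^\top\bm t_i)\big]} .
\end{equation}
Write $\mathsf n_G$ and $\mathsf d_G$ for the coefficients of the numerator and the denominator. Since $\mathsf n_0=0$ and $\mathsf d_0=1$,
\begin{equation}\label{eq:expand}
c_G=\sum_{h\ge0}(-1)^h\sum_{\substack{G_0+\dots+G_h=G\\ G_0,\dots,G_h\ne0}}\mathsf n_{G_0}\mathsf d_{G_1}\cdots\mathsf d_{G_h}.
\end{equation}

\paragraph{Which coefficients survive.}
Coordinates outside the groups do not occur in \eqref{eq:ratio}. We view $G$ as a bipartite multigraph between samples and groups, in which each edge is marked by a coordinate of its group. Let $\beta_i\in\mathbb N^{\mathcal A}$ count the edges from sample $i$ to groups of each type. Call $\beta$ \emph{$\gamma$-admissible} if
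\[
\gamma\le2\omega-2w_a+\langle\beta,w\rangle\qquad\text{whenever }\beta_a\ge1.
\]
Zero is admissible, and so is any sum of admissible vectors. We claim that, almost surely, $c_G\ne0$ implies the following.
\begin{enumerate}
\item[(G1)] For every training sample $i$, the vector $\beta_i$ is $\gamma_i$-admissible.
\item[(G2)] Every group has even degree.
\item[(G3)] The non-isolated vertices form a connected graph that contains sample $0$.
\end{enumerate}

Suppose $\beta$ is not $\gamma_s$-admissible. The core has weight zero, so \eqref{eq:barrier} gives
\[
\E[\ind\{y\in s\}\He_\beta(\z^\perp)\He_{\beta'}(\z^V)]=0\qquad\text{for all }\beta'.
\]
Polynomials are dense in $L^2$ of a sub-Gaussian law. Hence $\E[\ind\{y\in s\}\He_\beta(\z^\perp)\mid\z^V]=0$ almost surely. So for $i\ge1$ the series $M_i$ contains only $\gamma_i$-admissible monomials, and (G1) follows from \eqref{eq:expand}.

Property (G2) holds because changing the sign of one group preserves the prior. For (G3), sample $0$ has an edge since $\tilde M_0(0)=0$. Suppose the graph has further components, and set to zero all variables that do not occur in $\bm t^G$. The groups are independent, so these components contribute the same factor to the numerator and the denominator of \eqref{eq:ratio}. The ratio does not depend on their variables, and $c_G=0$.

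\paragraph{Size of a coefficient.}
Choose $c_0>0$ with $\E e^{c_0\|\z\|^2}<\infty$. By Markov's inequality and a union bound, with probability $1-O(1/p)$,
\begin{equation}\label{eq:good}
\E[e^{c_0\|\z_i\|^2}\mid\F]\le p^{\nu+1}\qquad\text{for all }i.
\end{equation}
On this event Jensen's inequality gives $\E[e^{c_0\|\z_i\|^2/\log p}\mid\F]\le e^{\nu+1}$. So $M_i$ and $\tilde M_0$ are bounded by $C$ on the complex polydisc of radius $1/\log p$. By Cauchy's estimate and the known constant terms, their coefficients of $\bv^\beta$ are at most $(C\log p)^{|\beta|}$ in absolute value.

Let $G$ have $m\le D$ edges, marked by $d(G)$ distinct coordinates. Substituting $\bv=U_1^\top\bm t_i$ introduces multinomial coefficients whose product is at most $D^m$. It also introduces a monomial in the entries of $U_1$, whose mean is at most $\kappa^{-m/2}\mu^{-d(G)}$ in absolute value. Thus
\[
|\mathsf n_G|,\,|\mathsf d_G|\le(CD\log p)^m\kappa^{-m/2}\mu^{-d(G)}.
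\]
The sum \eqref{eq:expand} has at most $m^m$ terms, and in each one $\sum_id(G_i)\ge d(G)$. Therefore
\begin{equation}\label{eq:size}
G!\,\sigma^{-2m}c_G^2\le(CD^5\log^2p)^m\,\kappa^{-m}\mu^{-2d(G)}.
\end{equation}

\paragraph{Pricing the edges.}
Let $G$ satisfy (G1)--(G3). Suppose it touches the set $I$ of training samples and $b$ groups, of degrees $m_1,\dots,m_b\ge2$. Put
\[
\Gamma=\sum_{h=1}^b\big(1+\alpha(m_h-2)\big)=\alpha(m-b)+(1-\alpha)b .
\]
The first expression shows $\Gamma\ge\omega m$. We claim that
\begin{equation}\label{eq:price}
\sum_{i\in I}\gamma_i\le\Gamma .
\end{equation}
Take a spanning tree rooted at sample $0$. Give an edge at a group of type $a$ the price $2\omega-w_a$ if it is the tree edge from a training sample to its parent, and the price $w_a$ otherwise.

If the parent of $i\in I$ has type $a$, the edges at $i$ cost $2\omega-2w_a+\langle\beta_i,w\rangle$ in total. By (G1) this is at least $\gamma_i$. So the total price is at least the left side of \eqref{eq:price}.

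Now add the prices group by group. Since $\tau\le w_a\le\omega$, we have $w_a\le2\omega-w_a\le\alpha$. The edge from a group to its parent costs $w_a$. Together with any second edge at that group it costs at most $2\omega\le1$, and each further edge costs at most $\alpha$. So the total price is at most $\Gamma$, which proves \eqref{eq:price}.

\paragraph{Summation.}
List the $m$ edges of $G$ in some order. The \emph{pattern} of the list records which edges share a sample, a group or a coordinate, the type of each group, and whether each sample is the test sample, labeled or unlabeled. There are at most $(3rD^3)^m$ patterns. A pattern with $b$ groups and $d\ge b$ coordinates arises from at most $\kappa^b\mu^d\prod_{i\in I}p^{\gamma_i-\epsilon}$ multi-indices.

We have $\gamma_i-\epsilon\le(1-\epsilon')\gamma_i$ and $\kappa^{b-m}\mu^{-d}\le C^mp^{-\Gamma}$. By \eqref{eq:size} and \eqref{eq:price}, one pattern contributes at most $(CD^5\log^2p)^mp^{-\epsilon'\Gamma}$. Hence, on the event \eqref{eq:good},
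\[
\sum_{|G|\le D}G!\,\sigma^{-2|G|}c_G^2\le\sum_{m\ge1}\big(CD^8p^{-\epsilon'\omega}\log^2p\big)^m=o(1).
\]
Apply Lemma~\ref{lem:sw} to the polynomial $f_c-\Prob(y_0=c\mid\z_0^V)$ and average over $\F$. As $|\chi|\le1$, this gives $\E(\ind\{y_0=c\}-f_c)^2\ge\E\chi^2-o(1)$, uniformly in $f$. Summing over $c$ completes the proof. \hfill$\Box$

\section{SSL Algorithm}

\subsection{Proof of Theorem \ref{thm:upper}}

Consider one round, which takes $W$ to $W^+$, and write $P=P_{W^+}$. For a triple $(s,j,t)$, let $A$ be the mean of \eqref{eq:Z} given the earlier rounds. Put $E=\hat A-A$, $E'=\hat A'-A$ and $\Delta=p^{-\gamma_s-\epsilon/2}$. By \eqref{eq:unbiased}, $A$ has rank at most $r$, norm at most $C$, and at most $Ck^t$ nonzero entries.

\begin{lemma}\label{lem:round}
With probability $1-o(1)$, uniformly in $U$, the following hold in all rounds and for all triples.

(a) If $t=1$, then $\|E\|^2\le p\Delta$, $\|U^\top E\|^2\le\Delta$ and $\|(I-P)A\|^2\le p^\alpha\Delta$.

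(b) If $t\ge2$, then $\|(I-P)A\|^2\le p^{t\omega}\Delta$.
\end{lemma}
\begin{proof}
There are boundedly many rounds and triples, so we treat one, conditionally on the earlier rounds. The batch size satisfies $N\asymp p^{\gamma_s+\epsilon}$. Apply Lemma~\ref{lem:mom} to each entry, and then Minkowski's inequality. For fixed matrices $R,R'$ and $q\ge2$ this gives
\begin{equation}\label{eq:frob}
\E\|R(Z-A)R'\|_F^q\le C_q(\|R\|_F\|R'\|_F)^q .
\end{equation}
By the Marcinkiewicz--Zygmund inequality, the same bound holds with $\sqrt NE$ in place of $Z-A$. When $t=1$ the number of columns is bounded, and the first two claims in (a) follow.

\emph{Thresholding.} Taking $q$ large shows that, with probability $1-o(1)$, every entry of $E$ is at most $p^{\epsilon/8}N^{-1/2}$ in magnitude. Then $\tilde A$ vanishes wherever $A$ does, and $\|\tilde A-A\|_F^2\le Ck^tp^{\epsilon/4}/N$. The $(r+1)$-th singular value of $\tilde A$ is at most $\|\tilde A-A\|$. Therefore
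\[
\|(I-P)A\|^2\le4\|\tilde A-A\|^2\le p^{t\alpha}\Delta.
\]
This proves (a), and also (b) when $\alpha\le1/2$.

\emph{The spectral step.} It remains to show $\|(I-P)A\|^2\prec p^{t/2}/N$ for $t\ge2$. This is trivial if $N<p$, so let $N\ge p$. Apply Lemma~\ref{lem:bern} to $Z-A$. By \eqref{eq:frob} we may take $v=p^{t-1}$ and $b=p^{t/2}$, which gives $\|E'\|\prec\sqrt{p^{t-1}/N}$. Next let $Y$ be a fixed matrix with $p$ columns, so that $\|Y\|_F\le\sqrt p\|Y\|$. For $(Z-A)Y$ we may take $v=p\|Y\|^2$ and $b=p\|Y\|$, which gives $\|EY\|\prec\sqrt{p/N}\,\|Y\|$.

Let $\Pi$ be the projection on the row space of $A$. Condition on $E'$ and take $Y=(I-\Pi)E'^\top$. Using also \eqref{eq:frob} for $E\Pi$ and $E'\Pi$, we obtain
\[
\eta:=\max\big\{\|E(I-\Pi)E'^\top\|,\ \|E\Pi\|^2,\ \|E'\Pi\|^2\big\}\prec p^{t/2}/N .
\]
Now $\hat A\hat A'^\top=K+E(I-\Pi)E'^\top$, where $K=(A+E\Pi)(A+E'\Pi)^\top$ has rank at most $r$. As above, $\|(I-P)K\|\le2\eta$. Put $d=\|(I-P)A\|$. Expanding $(I-P)K(I-P)$ gives $d^2\le2\eta+2d\sqrt\eta+\eta$, so $d\le3\sqrt\eta$.
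\end{proof}

\paragraph{A round that stalls.}
The rest of the recovery proof is deterministic. Take any sequence of dimensions $p\to\infty$, matrices $U$, and outcomes in the event of Lemma~\ref{lem:round}. It suffices to find a subsequence along which the final subspace satisfies $\|(I-P_W)UP_V\|\to0$.

Let $Q(W)=U^\top P_WU+p^{-\omega}I_r$ and $\rho=r/T$. Then $\rho\le\omega$ and $(J+1)\rho\le\epsilon/2$. The determinant of $Q(W)$ never decreases and stays in $[p^{-r\omega},2^r]$. So for $p\ge4$ some round $W\to W^+$ satisfies
\begin{equation}\label{eq:stall}
\det Q(W^+)\le p^\rho\det Q(W).
\end{equation}
From now on $W$ and $W^+$ refer to this round. Let $\e_a^{(p)}$ and $q_a$ be orthonormal eigenvectors and the eigenvalues of $U^\top P_WU$. Pass to a subsequence along which
\[
\e_a^{(p)}\to\e_a,\qquad-\log_p(q_a+p^{-\omega})\to w_a\in[0,\omega],
\]
and $U^\top PU$ converges. Let $S$ be the subspace fixed by the last limit. Thus $\h\in S$ exactly when $\|(I-P)U\h\|\to0$. Since $W^+$ lies in the final subspace, it suffices to show $V\subseteq S$. Put $G_u=\spn\{\e_a:w_a\le u\}$.

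\paragraph{Claim 1.} \emph{If $\bb\in W^+$, $U^\top\bb\to\h$ and $\|\bb\|^2\le p^{u+o(1)}$, then $\h\in G_{u+\rho}$. In particular $S\subseteq G_\rho$.}

Assume $\h\neq0$ and put $\bv=U^\top\bb/\|\bb\|$. Both $Q(W^+)\succeq Q(W)$ and $Q(W^+)\succeq\bv\bv^\top$ hold. Averaging them and taking determinants,
\[
\frac{\det Q(W^+)}{\det Q(W)}\ge2^{-r}\big(1+\bv^\top Q(W)^{-1}\bv\big)\ge p^{w_a-u-o(1)}
\]
for every $a$ with $\langle\h,\e_a\rangle\ne0$. By \eqref{eq:stall}, $w_a\le u+\rho$ for these $a$. For $\h\in S$, take $\bb=PU\h$ and $u=0$.

\paragraph{Claim 2.} \emph{Let $j\le J$, $\h=H_j^s(\cdot,\e_{a_2},\dots,\e_{a_j})$ and $u=2\omega-\gamma_s-\epsilon/2+w_{a_2}+\dots+w_{a_j}$. If $u<\tau$, then $\h\in S$. If $u<\omega$, then $\h\in S\cup G_{u+\rho}$.}

Let $t-1$ be the number of $i\ge2$ with $w_{a_i}=\omega$, and consider the triple $(s,j,t)$. We form a unit vector $\bm\theta$ as a tensor product. For each $i$ with $w_{a_i}=\omega$, use the factor $U\e_{a_i}^{(p)}$ in one of the $t-1$ positions of dimension $p$. For every other $i$ we have $q_{a_i}=p^{-w_{a_i}+o(1)}$, and we use the factor $B^\top U\e^{(p)}_{a_i}/\sqrt{q_{a_i}}$. By \eqref{eq:unbiased},
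\[
A\bm\theta=\lambda U\h_p,\qquad\h_p\to\h,
\]
where $\lambda^2$ is the product of the $q_{a_i}$ of the second kind. Hence
\[
\Delta/\lambda^2=p^{\,u-(t+1)\omega+o(1)}.
\]
Assume $u<\omega$, and apply Lemma~\ref{lem:round} in three cases.
\begin{itemize}
\item If $t\ge2$, then $\|(I-P)U\h_p\|^2\le p^{u-\omega+o(1)}\to0$, so $\h\in S$.
\item If $t=1$ and $u<\tau$, then $\|(I-P)U\h_p\|^2\le p^{u-\tau+o(1)}\to0$, so $\h\in S$.
\item If $t=1$ and $\tau\le u<\omega$, then $\omega=1/2$ and $u\ge0$. The vector $\bb=\hat A\bm\theta/\lambda$ lies in $W^+$. It satisfies $\|U^\top\bb-\h_p\|^2\le p^{u-1+o(1)}\to0$ and $\|\bb\|^2\le p^{u+o(1)}$. By Claim 1, $\h\in G_{u+\rho}$.
\end{itemize}

\paragraph{The barrier.}
Let $\tau'=\max\{\tau,\rho\}$. Define $F_u=S$ for $u<\tau'$ and $F_u=G_u$ for $u\ge\tau'$. Since $S\subseteq G_\rho$, this family comes from a profile with core $S$, and $F_u\subseteq G_{u+\rho}$ for $u\ge0$. We verify \eqref{eq:closed} for $j\le J$.

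Fix $u_2,\dots,u_j\ge0$ and put $u^*=2\omega-\gamma_s+u_2+\dots+u_j$. By multilinearity it suffices to show $\h\in F_{u^*}$ for the vectors $\h$ of Claim 2 with $w_{a_i}\le u_i+\rho$. For these,
\[
u\le u^*-\epsilon/2+(J-1)\rho\le u^*-2\rho .
\]
If $u^*<\tau'$, then $u<\tau$ and $\h\in S=F_{u^*}$. If $\tau'\le u^*<\omega$, then $\h\in S\cup G_{u+\rho}\subseteq G_{u^*}=F_{u^*}$. If $u^*\ge\omega$, then $F_{u^*}=\R^r$. By Proposition~\ref{prop:V}(b), $S$ is the core of a barrier. Hence $V\subseteq S$, which proves the recovery claim.

\paragraph{Classification.}
Condition on the final $W$. The partition in Step II has $(\log p)^{O(1)}$ cells, and the last labeled batch has at least $p^\epsilon/C$ samples. Let $\bar f(\x)$ be the true label probabilities given the cell of $\x$. Then $\E\|\hat f(\x_0)-\bar f(\x_0)\|^2$ is at most a constant times the number of cells divided by the batch size, which tends to zero. So $\hat f$ and $\hat C$ are within $o(1)$ of the best rules that are constant on cells, randomized rules included.

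Fix $\delta>0$. Choose a Lipschitz map $\phi$ from $V$ to the probability simplex with $\E\|\bm1_y-\phi(P_V\z)\|^2\le\mathcal M(V)+\delta$. By the recovery claim and $\|\E\x\x^\top\|\le C$, the vector $P_V\z=P_VU^\top\x$ differs by $o(1)$ in $L^2$ from $P_VU^\top B(B^\top\x)$. The latter is a 1-Lipschitz function of $B^\top\x$, which falls in the outer cell with probability $o(1)$. Replacing $B^\top\x$ by the center of its cell thus gives a rule that is constant on cells and has loss at most $\mathcal M(V)+\delta+o(1)$. The same argument with the loss $1-\phi_y$ gives error at most $\mathcal R(V)+\delta+o(1)$. Finally let $\delta\to0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:affine}}

If $\nu<1$, equal weights $\min\{1/2,1-\nu\}$ form a barrier. Then $V=\{0\}$, and the overall label frequencies suffice. So let $\nu\ge1$, and take $J\ge\max\{2,J_\pi\}$.

Standardize all feature vectors by the empirical mean and covariance of half of the unlabeled set, and discard that half. The new features are $\Lambda(\x-\bar\x)$, where $\bar\x$ and $(\Lambda^\top\Lambda)^{-1}$ are the empirical mean and covariance of the underlying vectors $\x_i$ in that half. These vectors are isotropic and sub-Gaussian, and there are at least $p^{1+\epsilon}/3$ of them. Hence $\|\bar\x\|\to0$ and $\|\Lambda^\top\Lambda-I\|\to0$ in probability, uniformly in the unknowns \citep[Theorem 4.6.1]{versh}. Condition on $\Lambda$ and $\bar\x$.

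To keep the whitening error from biasing \eqref{eq:unbiased}, we replace $\mathrm i\g'$ by a combination of unlabeled samples. By Newton's identities there are $c_1,\dots,c_J\in\mathbb C$ with
\[
\sum_hc_h=\sum_hc_h^2=-1,\qquad\sum_hc_h^i=0\quad(3\le i\le J).
\]
To each standardized sample used in Step I, add the combination, with these coefficients, of $J$ fresh standardized unlabeled samples. Since $\nu\ge\ell$, this shrinks the batches by only a constant factor. The shift $\bar\x$ cancels, and the result is
\[
\Tx=\Lambda\Big(\x+\sum_hc_h\x'_h\Big).
\]
The cumulant tensors of $\sum_hc_h\x_h'$ of orders $1,2,3,\dots,J$ are $0,-I,0,\dots,0$, the same as those of $\mathrm i\g'$. So for $j\le J$, \eqref{eq:unbiased} holds exactly with $\Lambda U$ in place of $U$. Since $1+\sum_hc_h^2=0$, Lemma~\ref{lem:mom} applies to $\Lambda^{-1}\Tx$. Its conclusion carries over to $\Tx$ because $\|\Lambda\|\le2$.

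Write $\Lambda U=U'R$, where $U'$ has orthonormal columns and $R=(U^\top\Lambda^\top\Lambda U)^{1/2}\to I_r$. We are now in the setting of the previous proof, with $U'$ in place of $U$ and $R^{\otimes j}H_j^s$ in place of $H_j^s$. That proof used the tensors only through their boundedness and the convergence $\h_p\to\h$, and both still hold. Finally, $U'^\top\Lambda(\x-\bar\x)-\z\to0$ in $L^2$, so Step II on the standardized features is analyzed as before. \hfill$\Box$

\section{Proofs of Results in Section \ref{sec:cons}}

\begin{proof}[Proof of Corollary \ref{cor:few}]
The right side of the inequality in \eqref{eq:barrier} is at least $\omega$. So for $\ell\le\omega$ the labeled sources impose no condition.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
Note that $j_{\rm L}\le j_{\rm U}$. We have $V(\ell,\nu)=\{0\}$ exactly when some positive $w\in[\tau,\omega]$ satisfies
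\[
\ell\le2\omega+(j_{\rm L}-2)w\qquad\text{and}\qquad\nu\le2\omega+(j_{\rm U}-2)w .
\]
Likewise, $V(\ell,\ell)=\{0\}$ exactly when the first inequality is feasible, and $V(0,\nu)=\{0\}$ exactly when the second is. They can be feasible separately but not together only if $\tau<\omega$ and they bound $w$ from opposite sides. This means $\alpha>1/2$, $j_{\rm L}=1$ and $3\le j_{\rm U}<\infty$.

In that case, for $1/2<\ell<\alpha$, the largest $w$ allowed by the first inequality is $1-\ell$. This gives the stated threshold. It is strictly below the UL threshold $j_{\rm U}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stairs}]
(a) Here $\tau=\omega=\alpha$. So \eqref{eq:barrier} says that a nonzero entry with $t\ge1$ indices outside the core requires $\gamma_s\le t\alpha$. This proves (a). We also record what \eqref{eq:closed} says about $V=V(\ell,\nu)$:
\begin{equation}\label{eq:gen}
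H_j^s(\cdot,\bv_2,\dots,\bv_j)\in V\quad\text{if at most $t-1$ of the $\bv_i$ lie outside $V$ and }t\alpha<\gamma_s .
\end{equation}

(b) \emph{Encoding a sign.} We use the Legendre perturbation of \citet{dks}. Let $\varphi$ be the standard normal density and $\mathsf P_j$ the Legendre polynomials. For $a,b\ge1$ and small $c>0$, the functions $\varphi+c(\mathsf P_b\pm\mathsf P_a)\ind_{[-1,1]}$ are probability densities. Finitely many moments of a law can be matched by a finitely supported law with atoms in any given set of full measure \citep{bt}. So we may replace the two densities by finitely supported laws, with disjoint supports and unchanged moments up to order $\max\{a,b\}$.

To encode a sign $\eta$, draw $\zeta^\circ$ from the corresponding law and put $\zeta=\sqrt{1-\sigma^2}\,\zeta^\circ+\sigma g$ with $g\sim\N(0,1)$. This multiplies the $j$-th Hermite moment by $(1-\sigma^2)^{j/2}$. Hence $\E[\He_j(\zeta)\mid\eta]=\mathsf e_j+\eta\,\mathsf o_j$, where
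\[
\mathsf o_j=0\ \ (j<a),\quad\mathsf o_a\ne0,\qquad\mathsf e_j=0\ \ (1\le j<b),\quad\mathsf e_b\ne0 .
\]
Call $\zeta$ an $(a,b)$-code of $\eta$. For small $\sigma$, the sign can be read from $\zeta$ with error at most $\delta/(q+1)$.

\emph{The model.} Let $\eta_0=y,\eta_1,\dots,\eta_q$ be independent uniform signs. Put $a_0=0$ and $d_h=a_h-a_{h-1}$. Given the signs, $\z$ has $2q$ independent coordinates: for $1\le h\le q$, a $(b_h,b_h)$-code $\zeta_h$ of $\eta_h$, and a $(d_h,b_0)$-code $\zeta'_h$ of $\eta_{h-1}\eta_h$. All codes use the same small $\sigma$. The unlabeled tensors have entries $\E[\He_\beta(\z)]$. The labeled tensors have the same span as the tensors with entries $\E[y^e\He_\beta(\z)]$, $e\in\{0,1\}$.

We use the following fact.
\begin{quote}
$(*)$ Suppose $\E[y^e\He_\beta(\z)]\ne0$, and each of $\zeta_1,\dots,\zeta_{h-1},\zeta_h'$ has degree less than $b_{h-1}$ in $\beta$. Then $\zeta_1,\dots,\zeta_{h-1}$ have degree zero. The degree of $\zeta'_h$ is zero if $e=0$, and at least $d_h$ if $e=1$.
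\end{quote}
Indeed, a positive degree for one of $\zeta_1,\dots,\zeta_{h-1}$ would make the conditional mean given the signs vanish. Now flip $\eta_0,\dots,\eta_{h-1}$ together. In the conditional mean this changes only $y^e$ and the factor $\mathsf e_j+\eta_{h-1}\eta_h\mathsf o_j$ of $\zeta_h'$. Averaging over the flip keeps only the term with $\mathsf e_j$ if $e=0$, and only the term with $\mathsf o_j$ if $e=1$. This proves $(*)$.

\emph{Above the staircase.} Let $\ell>a_i\alpha$ and $\nu>b_i\alpha$. Insert the direction of $\zeta_i$ into $b_i-1$ arguments of $H^{\Y}_{b_i}$. The result is a nonzero multiple of the same direction. Its other components vanish because $\He_{b_i-1}(\zeta_i)$ has conditional mean zero or, if $b_i=1$, because $q=1$ and $\E\zeta_1'=0$. By \eqref{eq:gen}, the direction of $\zeta_i$ lies in $V$.

Next let $\beta$ give degree $b_i$ to $\zeta_i$, degree $d_h$ to $\zeta_h'$ for $h\le i$, and degree zero to the rest. Since
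\begin{equation}\label{eq:path}
y=(\eta_0\eta_1)(\eta_1\eta_2)\cdots(\eta_{i-1}\eta_i)\,\eta_i ,
\end{equation}
the entry $\E[y\He_\beta(\z)]$ is a product of nonzero coefficients $\mathsf o$. Fix $h\le i$ and leave open one of the arguments occupied by $\zeta_h'$. Filling it with another coordinate leaves $\zeta_h'$ with degree $d_h-1$, and the entry vanishes by $(*)$. So the resulting vector is a nonzero multiple of the direction of $\zeta_h'$. At most $a_i-1$ of the inserted vectors lie outside $V$, so this direction is in $V$ by \eqref{eq:gen}. Decoding the signs in \eqref{eq:path} now gives $\mathcal R(V)\le\delta$.

\emph{Below the staircase.} Suppose first that $\nu\le b_q\alpha$. Give weight $\alpha$ to all $\zeta_h$ and weight zero to all $\zeta'_h$. A nonzero entry that involves some $\zeta_h$ has degree at least $b_q$ in it, so this is a barrier. Its core is independent of $y$, as flipping all the signs shows.

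Otherwise let $i\ge1$ be the least index with $\nu>b_i\alpha$. Then $\nu\le b_{i-1}\alpha$, and by assumption $\ell\le a_i\alpha$. Give weight $\alpha$ to $\zeta_1,\dots,\zeta_{i-1},\zeta'_1,\dots,\zeta_i'$ and weight zero to the rest. Consider a nonzero entry $\E[y^e\He_\beta(\z)]$ with $t\ge1$ indices of weight $\alpha$. If $t\ge b_{i-1}$, then $\ell\le\nu\le t\alpha$. If $t<b_{i-1}$, then $(*)$ for $h=1,\dots,i$ forces $e=1$ and $t\ge d_1+\dots+d_i=a_i$. Such an entry concerns only the labeled sources, and $\ell\le t\alpha$. So this too is a barrier. The coordinates in its core encode only functions of $\eta_i,\dots,\eta_q$, and are thus independent of $y$.

In both cases the core contains $V(\ell,\nu)$, which completes the proof.
\end{proof}

\end{document}
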